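# Dimension-Free Approximation by ChannelNet MIMO Detectors: A Sharp Threshold at Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ChannelNet is a learned massive multi-input multi-output (MIMO) detector that accesses the channel only through matrix–vector products. It is universal for each fixed number of antennas, and its cost is quadratic when its size is fixed. Its universality theorem, however, places no bound on that size. We determine for which smoothness classes the number of channel products can stay bounded.

Consider permutation-symmetric targets, with bounded channel norm, received samples and antenna ratio, whose $k$-th derivatives are at most $B^{k+1}M_k$ for a log-convex sequence $M_k\ge k!$. If $\sum_k M_{k-1}/M_k$ diverges, as it does for analytic targets, then under every input density the number of iterations $L$ and the feature dimension $d$ needed for a given accuracy are independent of the number of antennas. If the series converges, some targets force $Ld$ to grow linearly, so that the cost becomes cubic.

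We also treat fixed-depth detectors built from continuous antenna-wise maps and analytic layers that respect permutations, sign flips and independent subsystems. Expectation propagation with saturation is an example. For i.i.d. symmetric symbols and i.i.d. symmetric noise with a density, both of finite variance, one ReLU ChannelNet with one set of weights approximates such a detector in mean square for all system sizes and every channel matrix of bounded norm.

## I. Introduction

A massive MIMO receiver with $N_r$ antennas must separate $N_t$ users at a cost that remains affordable as both numbers grow. Reading the channel already takes $N_tN_r$ operations. Expectation propagation (EP) [2] and orthogonal approximate message passing (OAMP) [3] cope with correlated channels by inverting matrices, which raises the cost to cubic order.

Ye and Liang [1] proposed ChannelNet, which alternates multiplications by the channel and its transpose with multi-layer perceptrons (MLPs) shared across antennas. They support it with two facts. It approximates every continuous permutation-symmetric function, and it costs $\mathcal O(N_tN_r)$ when the number of iterations $L$ and the feature dimension $d$ are constant.

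These facts concern different networks. The universality proof controls neither $L$ nor $d$, and one of its steps already uses more features than there are antennas. Guarantees for limited model size and limited training data are left open in [1].

It is not clear that a bounded size should suffice even for polynomial targets. A bounded number of products reveals a vanishing fraction of the channel. Moreover, symmetric polynomials contain sums over graphs with many cycles, while message passing naturally evaluates trees.

Our contributions are as follows. Throughout, the channel has bounded operator norm and errors are averaged over antennas.

- **Dimension-free approximation.** For bounded inputs with a density and a bounded antenna ratio, every symmetric target in a quasi-analytic class is approximated with $L$ and $d$ independent of the number of antennas. The architecture of [1] is used unchanged.
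- **A matching converse.** In the same setting, every log-convex smoothness scale that is not quasi-analytic contains targets that require $Ld=\Omega(N_r)$. The bound holds for all adaptive matrix–vector algorithms, and there is no intermediate regime.
- **One network for all systems.** Under i.i.d. symmetric symbols and noise, a single finite ChannelNet approximates a given layered detector (Definition 3) for every size and every channel. Its parameter count, and the number of samples needed by empirical risk minimization, do not depend on the number of antennas.

Section II fixes the model and discusses earlier work. Section III describes the construction, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation and System Model

We use the real model $\mathbf y=\mathbf H\mathbf x+\mathbf n$ with $\mathbf H\in\mathbb R^{N\times K}$. A complex system corresponds to $N=2N_r$ and $K=2N_t$. Rows and columns are called receive and transmit antennas.

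We write $\nu=N+K$ and $\|\mathbf v\|_*=\|\mathbf v\|_2/\sqrt\nu$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Products $\mathbf v\circ\mathbf w$, quotients and scalar functions of vectors are entrywise. The map $\operatorname{clip}_R$ truncates entries to $[-R,R]$.

An *input* $u=(\mathbf H,\mathbf a)$ consists of a channel and a fixed number of real features per antenna. For a detector, the only feature is $\mathbf y$. The input domain is
$$\mathcal D=\{u:\ \|\mathbf H\|\le1,\ \|\mathbf a\|_\infty\le1\}.$$
Other fixed bounds reduce to these by scaling. A map from inputs to vectors on one side is *permutation-symmetric* if it commutes with all relabelings of the receive antennas and of the transmit antennas.

### B. ChannelNet

ChannelNet-MLP [1, Algorithm 1] starts from $\mathbf R^1=\mathbf y$ and $\mathbf S^0=\mathbf 0$. For $t=1,\dots,L$ it computes
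$$\mathbf S^t=\mathbf S^{t-1}+\mathbf H^T\phi^t(\mathbf R^t),\qquad \mathbf F^t=\psi^t(\mathbf S^t),\qquad \mathbf R^{t+1}=\mathbf H\mathbf F^t-\mathbf y\mathbf 1^T. \tag{1}$$
The processors $\phi^t,\psi^t$ are ReLU MLPs applied to each row. They have $d$ outputs, except that $\psi^L$ has one, and $\mathbf F^L$ is returned. The network makes at most $2Ld$ matrix–vector products.

### C. Earlier Work

Memory AMP [4] removes the matrix inverse from OAMP for unitarily invariant channels. For Gaussian matrices, a constant number of Lipschitz first-order iterations cannot outperform Bayes AMP [5]. Both results concern particular ensembles.

Random node features make graph networks universal at a fixed size [6], [7]. The rates in [8] for equivariant networks have exponents that grow with the input dimension. Approximation across sizes is studied in [9] for invariant models and in [10] for message passing with random features. The stability condition in [10] is suited to normalized aggregation or bounded degrees, whereas a dense channel of norm one can have absolute row sums of order $\sqrt N$. To our knowledge, neither a dimension-free theorem for general smoothness classes on the operator-norm ball nor its threshold was known.

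Several of our tools are borrowed. Expansions of symmetric polynomials over graphs are classical [11], [12]. Random signs were used for traces by Hutchinson [13], and related sketches apply to tensor networks [14]. Our variance bound rests on an inequality of Mingo and Speicher [15], and our hard targets use Pisier's separated quantum expanders [16].

## III. Method

### A. Programs

A *program* is a finite list of vectors beginning with $\mathbf y$. Each later vector is either a product of $\mathbf H$ or $\mathbf H^T$ with an earlier vector, or an antenna-wise function of earlier vectors on the same side. Constant functions are allowed. The *depth* of a vector is the largest number of products in a chain of dependence ending at it. Lemma 1 converts programs into networks of the form (1).

### B. Diagrams

A *diagram* $G$ is a rooted bipartite multigraph with receive and transmit vertices. Each vertex $v$ carries a monomial $m_v$ in the features of its side. Every vertex other than the root must have an edge or a nonconstant monomial.

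The *degree* of $G$ is its number of edges plus the total degree of its monomials. A diagram of degree $k$ has at most $2k+1$ vertices. Its polynomial is
$$P_G(u)_j=\sum_{\pi:\ \pi(\mathrm{root})=j}\ \prod_{(v,v')\in E(G)}\mathbf H_{\pi(v)\pi(v')}\ \prod_v m_v(\mathbf a_{\pi(v)}), \tag{2}$$
where $\pi$ ranges over maps sending each vertex to an antenna on its side.

If $G$ is a tree, a program evaluates (2) from the leaves upward:
$$\mathbf z_v=m_v(\mathbf a)\circ\prod_{c\text{ child of }v}\mathbf H^{(T)}\mathbf z_c. \tag{3}$$
Here $\mathbf H^{(T)}$ is $\mathbf H$ or $\mathbf H^T$, according to the side of $v$.

### C. Cutting Cycles with Random Signs

A *probe* is a vector of independent uniform signs on the receive antennas. Let $G$ be connected, and choose a spanning tree.

Detach each remaining edge $e$ from its receive endpoint $v_e$, and attach it to a new leaf $v'_e$. Multiply the monomials at $v_e$ and $v'_e$ by the same probe $\boldsymbol\xi^e$, using independent probes for different edges. We call these two factors the *marks* of $e$. The result is a tree, and we write $Z_G$ for its value under (3).

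For example, a double edge at a transmit root has $P_G(u)_j=\sum_i\mathbf H_{ij}^2$ and $Z_G=(\mathbf H^T\boldsymbol\xi)^2$.

The estimator $Z_G$ is unbiased. We will show that its root mean square is at most a dimension-free multiple of $\sup_{\mathcal D}\|P_G\|_2$, however many cycles $G$ has. The network needs no external randomness, since low-order digits of $\mathbf y$ can serve as probes.

## IV. Expressive Power Analysis

### A. Main Results

**Definition 1 (Smoothness class).** Let $M_0=1$, $M_k\ge k!$ and $M_k^2\le M_{k-1}M_{k+1}$, and let $B\ge1$. The class $\mathcal C(M,B)$ consists of the permutation-symmetric maps $g$, smooth near $\mathcal D$, such that
$$\big\|\partial_t^k g(u+tv)|_{t=0}\big\|_*\le B^{k+1}M_k\qquad(u,v\in\mathcal D,\ k\ge0).$$
The sequence $M$ is *quasi-analytic* if $\sum_{k\ge1}M_{k-1}/M_k=\infty$.

The analytic sequence $M_k=k!$ is quasi-analytic. At a fixed noise level, and with $B$ independent of the size, its class contains the linear minimum mean-squared error estimate and the vector of its error variances. The Gevrey sequences $M_k=(k!)^s$ with $s>1$ are not quasi-analytic.

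A law of $(\mathbf H,\mathbf y)$ on $\mathcal D$ is *admissible* if $\mathbf y$ has a density given $\mathbf H$, and the entries and row sums of $\mathbf H$ are almost surely nonzero. Every law with a joint density is admissible, as is the real form of every complex law with a joint density.

**Theorem 1.** *Fix $M$ as in Definition 1 and $\beta\ge1$, and consider sizes $K\le N\le\beta K$.*

*(a) Suppose $M$ is quasi-analytic. For all $B\ge1$ and $\epsilon,\delta\in(0,1)$ there are $L$ and $d$, independent of $N$ and $K$, with the following property. For every $g\in\mathcal C(M,B)$ with values in $\mathbb R^K$ and every admissible law, some ChannelNet-MLP $f$ with $L$ iterations and feature dimension $d$ satisfies*
$$\mathbb P\big(\|g(\mathbf H,\mathbf y)-f(\mathbf H,\mathbf y)\|_*<\epsilon\big)>1-\delta .$$
*If $M_k=k!$, one can take $L=\mathcal O(\Lambda)$ and $d=e^{\mathcal O(\Lambda\log\Lambda)}$, where $\Lambda=\log(10/(\epsilon\delta))$ and the constants depend only on $B$ and $\beta$.*

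*(b) Suppose $M$ is not quasi-analytic. There are $B,c>0$ such that, for all sufficiently large sizes, some $g\in\mathcal C(M,B)$ and some density on $\mathcal D$ satisfy*
$$\mathbb P\big(\|g(\mathbf H,\mathbf y)-f(\mathbf H,\mathbf y)\|_*<(1+\beta)^{-1/2}\big)\le 2/3$$
*for every ChannelNet $f$ with $Ld\le cN$. The same holds for every algorithm that knows $\mathbf y$ and accesses $\mathbf H$ through at most $2cN$ adaptive products with $\mathbf H$ or $\mathbf H^T$.*

Since $K$ products reveal the whole channel, the order in (b) is the largest possible for matrix–vector algorithms. The Denjoy–Carleman condition thus decides whether the channel layers have quadratic or cubic cost.

Part (a) bounds $L$ and $d$. The hidden layers of its MLPs may depend on the system size and on the law. The next result has no such dependence.

### B. One Network for All Systems

Practical detectors interleave matrix operations with nonlinear denoisers. To describe them, declare each feature *odd*, like a signal, or *even*, like a variance. *Flipping* an antenna negates its row or column of $\mathbf H$ and its odd features.

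**Definition 2 (Analytic layer).** An analytic layer is a family of maps, one for each $N,K\ge0$ with $\nu\ge1$, with the following properties.

1. All the maps lie in $\mathcal C((k!)_k,B)$ for one $B$.
2. On a block-diagonal system, the layer acts on each block separately.
3. The layer is either even, meaning that flips leave its output unchanged, or odd, meaning that a flip negates the output at the flipped antenna, if it has one, and changes nothing else.

**Definition 3 (Layered detector).** A layered detector is a fixed finite list of vectors, beginning with the odd vector $\mathbf y$ and ending on the transmit side. Each new vector is one of the following.

1. A product of $\mathbf H$ or $\mathbf H^T$ with an earlier odd vector. The result is odd.
2. A continuous antenna-wise function of earlier vectors, of at most linear growth, that is even or odd under simultaneous negation of its odd arguments.
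3. An analytic layer applied to $\mathbf H$ and to earlier vectors clipped to $[-1,1]$.

In the last two cases the result has the parity of the function or layer.

Nothing is assumed about how an analytic layer is computed. It may use matrix inverses, edge features or tensors of any order.

As an example, take a fixed number of EP iterations for a finite symmetric constellation. Saturate the site precisions $\boldsymbol\lambda$ to a compact subinterval of $(0,\infty)$, and the other messages to fixed symmetric ranges. The matrix steps are $\operatorname{diag}\boldsymbol\Sigma$ and $\boldsymbol\Sigma\mathbf r$, where
$$\boldsymbol\Sigma=(\sigma^{-2}\mathbf H^T\mathbf H+\operatorname{diag}\boldsymbol\lambda)^{-1}$$
and $\mathbf r$ is a saturated odd vector. After rescaling the features, a Neumann series shows that these steps are analytic layers. The remaining steps are of types 1 and 2.

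**Theorem 2.** *Let the entries of $\mathbf x$ be i.i.d. from a fixed symmetric law. Let those of $\mathbf n$ be i.i.d. from a fixed symmetric density, independently of $\mathbf x$. Assume that both variances are finite. For every layered detector $g$ and every $\epsilon>0$, there is a single ChannelNet-MLP $f$ such that*
$$\mathbb E_{\mathbf x,\mathbf n}\|g(\mathbf H,\mathbf y)-f(\mathbf H,\mathbf y)\|_*^2\le\epsilon$$
*for all $N,K\ge1$ and every $\mathbf H\in\mathbb R^{N\times K}$ with $\|\mathbf H\|\le1$.*

The total cost of this network, processors included, is $\mathcal O(NK)$. The bound holds for each channel separately, so it survives any shift of the channel distribution within the norm constraint.

**Corollary 1.** *Suppose in addition that the symbols lie in $[-1,1]$. For every layered detector $g$ and all $\epsilon,\delta>0$, there are a ChannelNet-MLP architecture with clipped output, a bound on its weights, and a sample size $m$ with the following property. Take any $N,K$ and any law of $\mathbf H$, independent of $(\mathbf x,\mathbf n)$, with $\|\mathbf H\|\le1$. With probability at least $1-\delta$, a minimizer $\hat f$ of the squared error on $m$ independent samples satisfies*
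$$\mathbb E\|\mathbf x-\hat f\|_*^2\le\mathbb E\|\mathbf x-g\|_*^2+\epsilon .$$

### C. Scope of the Assumptions

ChannelNet itself acts separately on independent subsystems, which is the reason for Condition 2 of Definition 2.

Condition 3 cannot simply be dropped. The map $\mathbf H^T(\mathbf a\circ\mathbf H\mathbf 1)$ satisfies the other two conditions. Take $N=K$, $\mathbf a=\operatorname{clip}_1\mathbf y$, and a channel whose only nonzero row is the first, equal to $\mathbf 1^T/\sqrt K$. The output is then $\operatorname{clip}_1(y_1)\mathbf 1$. Resampling $n_1$ moves it by order $\sqrt K$, but moves the output of any fixed ChannelNet by only $\mathcal O(1)$.

We make no claim that a bounded network approximates maximum likelihood detection. Corollary 1 concerns the number of samples, and not the convergence of gradient training.

## V. Conclusion and Future Directions

On bounded inputs with a bounded antenna ratio, ChannelNet approximates the classes $\mathcal C(M,B)$ with a dimension-free number of channel products exactly when $M$ is quasi-analytic. Otherwise some targets require a constant fraction of the products needed to read the channel. For symmetric symbols and noise on bounded channels, a fixed ChannelNet also reproduces every layered detector, including those that invert matrices.

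Our constants are large and do not explain the small feature dimensions used in experiments. It remains open whether $d$ can be polynomial in $1/\epsilon$ for analytic targets, and whether gradient descent finds the networks constructed here.

## Appendix A. Proof of Theorem 1(a)

**Proof sketch.** We approximate the target by a combination of its Taylor terms and expand those terms in diagrams. A tensor product argument shows that large diagrams cannot cancel inside a bounded polynomial. The estimator of Section III-C therefore has bounded variance. Finally, the network generates its own probes and sums.

In this appendix, $C$ denotes constants depending only on $\beta$ and the number of features per antenna.

**Lemma 1.** *A program with $T$ products, depth at most $L\ge1$ and output on the transmit side is computed by (1) with $L$ iterations and $d=T+1$. The processors are compositions of linear maps and the program's antenna-wise functions.*

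*Proof.* Give each product its own column, and keep one column of $\mathbf F^t$ equal to zero. That column of $\mathbf R^{t+1}$ equals $-\mathbf y$, so the receive processor can recover both $\mathbf y$ and $\mathbf H\mathbf F^t$.

Let $\phi^t$ output the arguments of the $\mathbf H^T$-products of depth exactly $t$. Let $\psi^t$ output the arguments of all $\mathbf H$-products of depth at most $t$. All other columns are zero. By induction, $\mathbf S^t$ and $\mathbf R^{t+1}$ determine, antenna by antenna, all vectors of depth at most $t$ on their sides. Each processor therefore has the arguments it needs, and $\psi^L$ can return the output. ∎

For a connected multigraph $\Gamma$, contracting all edges that are not bridges gives its *bridge tree*. We call the vertices of this tree *blocks*. Let $\ell(\Gamma)$ be the larger of 2 and the number of its leaves.

**Theorem 3 (Mingo and Speicher [15, Theorem 6]).** *Attach a $\nu\times\nu$ matrix $\mathbf T_e$ to each oriented edge $e=(v,v')$ of a connected multigraph $\Gamma$, with loops allowed. Then*
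$$\Big|\sum_{\pi:V(\Gamma)\to[\nu]}\ \prod_e(\mathbf T_e)_{\pi(v)\pi(v')}\Big|\le\nu^{\ell(\Gamma)/2}\prod_e\|\mathbf T_e\|.$$

We apply this by padding $\mathbf H$ with zeros and treating vertex factors as diagonal matrices on loops.

For a connected diagram $G$, let $w(G)$ be the larger of 1 and the number of leaf blocks other than the root block. For a general diagram with root component $G_0$ and other components $\Gamma$, put
$$w(G)=w(G_0)+\sum_\Gamma\ell(\Gamma),\qquad Z_G=Z_{G_0}\prod_\Gamma\mathbf 1^TZ_\Gamma .$$
Here different components use independent probes. Each $\Gamma$ is rooted in a leaf block, or anywhere if it has no bridge, so that $w(\Gamma)=\ell(\Gamma)-1$. A diagram of degree $k$ has $w(G)\le2k+1$.

**Lemma 2.** *For $u\in\mathcal D$ and a diagram $G$ of degree $k$,*
$$\mathbb EZ_G=P_G(u),\qquad \mathbb E\|Z_G\|_2^2\le5^k\nu^{w(G)}.$$
*If $G$ is connected and has no bridge, each vector $\mathbf z_v$ in the evaluation of $Z_G$ satisfies $\mathbb E\|\mathbf z_v\|_4^4\le C_k\nu$, with $C_k$ depending only on $k$.*

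*Proof.* First let $G$ be connected. The identity $\mathbb E\xi_i\xi_{i'}=\mathbb 1\{i=i'\}$ merges $v_e$ with $v'_e$, which gives the mean.

For $p\in\{2,4\}$, the sum $\sum_j(\mathbf z_v)_j^p$ is the graph sum of a tree $\mathcal T$, formed by gluing $p$ copies of the subtree at $v$ along $v$. By the moment–cumulant formula, its expectation is a linear combination of graph sums of quotients $\Gamma$ of $\mathcal T$. In each quotient, the marks of each probe are divided into groups of even size, and the vertices in a group are merged.

The total absolute weight of this combination is bounded in terms of $k$. The second and fourth cumulants of a sign are $1$ and $-2$, so for $p=2$ the weight is at most $(3+2)^k$.

Let $f$ be a copy in $\mathcal T$ of an edge that is not a bridge of $G$, and let $S$ be the set of vertices below $f$. Some probe has exactly one mark in $S$. Indeed, a detached edge has its own mark below it, and the cut of any other non-bridge edge is crossed by a detached edge. This mark is merged with a vertex outside $S$. Both parts of $\mathcal T-f$ are connected, so $f$ is not a bridge of $\Gamma$.

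If $G$ has no bridge, then neither has $\Gamma$, and Theorem 3 gives the fourth-moment bound. For $p=2$ and $v$ the root, the bridge tree of $\Gamma$ is a contraction of two copies of the bridge tree of $G$, glued at the root block. Contraction does not increase the number of leaves. Hence $\ell(\Gamma)\le2w(G)$, and Theorem 3 gives the second-moment bound.

For a component $\Gamma$ that does not contain the root, use $(\mathbf 1^TZ_\Gamma)^2\le\nu\|Z_\Gamma\|_2^2$. Independence of the components completes the proof. ∎

**Lemma 3.** *Let $Q$ be a homogeneous polynomial of degree $k\ge1$ in the input, with values in a normed space and norm at most 1 on $\mathcal D$. Suppose $Q$ is invariant under the permutations that fix antenna $j$. Then*
$$Q=\sum_Gc_GP_G(\cdot)_j,\qquad\sum_G\|c_G\|\le(2k)^{Ck},$$
*where $G$ ranges over isomorphism classes of diagrams of degree $k$ rooted on the side of $j$. The coefficients are unique if $N,K\ge2k+1$.*

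*Proof.* Let $e_1,\dots,e_k$ be the coordinate inputs of a monomial, listed with multiplicity. The sum
$$\sum_{S\subseteq[k]}(-1)^{k-|S|}Q\Big(\sum_{i\in S}e_i\Big)$$
is a positive integer multiple of the coefficient of that monomial. Every coefficient therefore has norm at most $(2k)^k$.

Let $I_G$ be the sum (2) restricted to injective maps. The sum of an orbit of monomials is $I_G(\cdot)_j$ divided by a positive integer, and there are at most $(2k)^{Ck}$ diagrams. Möbius inversion gives $I_G=\sum_\tau\mu(\tau)P_{G/\tau}$. Here $\tau$ runs over partitions of the vertices that respect the two sides, and $\sum_\tau|\mu(\tau)|\le(2k+1)!$. This proves the bound.

If $N,K\ge2k+1$, the $I_G$ are nonzero and have disjoint sets of monomials. The change from $I_G$ to $P_G$ is unitriangular in the number of vertices, which gives uniqueness. ∎

The next lemma is the step that uses boundedness on the whole of $\mathcal D$.

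**Lemma 4.** *Let $K\le N\le\beta K$. Let $P$ be a permutation-symmetric homogeneous polynomial of degree $k\ge1$ with $\|P\|_*\le1$ on $\mathcal D$. Then $P=\sum_Gc_GP_G$ with*
$$\sum_G|c_G|\,\nu^{(w(G)-1)/2}\le(2k)^{Ck}.$$

*Proof.* Put $q=2k+1$. Lemma 3, applied to one coordinate of $P/\sqrt\nu$, gives an expansion. By symmetry it holds at every coordinate. If $K<q^2$, then $\nu\le(1+\beta)q^2$ and the bound follows at once. Otherwise put $m=\lfloor K/q^2\rfloor$.

Take inputs $u$ and $v$ in the domains of sizes $(qm,qm)$ and $(q,q)$. Form $u\otimes v$ by taking Kronecker products of the channels and of corresponding feature vectors, and pad it with zeros to size $(N,K)$. This input lies in $\mathcal D$. By (2),
$$\big(P(u\otimes v)_{(j,1)}\big)_j=\sum_G\big[c_GP_G(u)\big]\,P_G(v)_1 .$$
As a polynomial in $v$, the left side has Euclidean norm at most $\sqrt\nu$. The bound and the uniqueness in Lemma 3 give
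$$|c_G|\,\|P_G(u)\|_2\le(2k)^{Ck}\sqrt\nu\qquad\text{for all }G\text{ and }u. \tag{4}$$

We now choose $u$ for a given $G$, adapting the extremal example of [15]. Call a block *large* if it is a whole component, or if it is a leaf other than the root block. Give each vertex of a large block $m$ antennas of its own, and give every other vertex one.

Assign the identity matrix to each edge inside a block. To a bridge whose ends have $m_1$ and $m_2$ antennas, assign $(m_1m_2)^{-1/2}\mathbf 1\mathbf 1^T$. Let $\mathbf H$ be the sum of these matrices, each placed in its own rows and columns, divided by $k$. Set all features to 1. Then $\|\mathbf H\|\le1$, and every term in (2) is nonnegative.

Keep only the maps that send each vertex to one of its own antennas. A large leaf contributes a factor $m\cdot m^{-1/2}$. A component without bridges contributes $m$ if it does not contain the root, and contributes $m$ equal output coordinates if it does. Hence
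$$\|P_G(u)\|_2\ge k^{-k}m^{w(G)/2}.$$
Insert this in (4), use $\nu/m\le2(1+\beta)q^2$ and $w(G)\le q$, and sum over $G$. ∎

**Lemma 5.** *Let $M$ be quasi-analytic and $0<\eta<1/2$. There are $D$ and $\lambda_0,\dots,\lambda_D$, depending only on $M,B,\eta$, such that every $g\in\mathcal C(M,B)$ satisfies*
$$\sup_{\mathcal D}\Big\|g-\sum_{k\le D}\lambda_kg_k\Big\|_*\le\eta,\qquad g_k(u)=\frac1{k!}\partial_t^kg(tu)\big|_{t=0}.$$
*If $M_k=k!$, one can take $D=\mathcal O_B(\log(1/\eta))$ and $\lambda_k\in[0,1]$.*

*Proof.* Apply a linear functional of norm one to $g(tu)$. It then suffices to treat scalar functions $\varphi$ on $[-1,1]$ in the unit ball of the norm $\sup_k\|\varphi^{(k)}\|_\infty/(B^{k+1}M_k)$.

The Denjoy–Carleman theorem [17, §1.3] states that, for quasi-analytic $M$, such a function is zero if all its derivatives vanish at 0. The unit ball is compact in $C^\infty$ by the Arzelà–Ascoli theorem. So for some $D$, the functional $\varphi\mapsto\varphi(1)$ has norm at most $\eta$ on the subspace where $\varphi(0)=\dots=\varphi^{(D)}(0)=0$.

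Extend this restriction to the whole space, with the same norm, by the Hahn–Banach theorem. The difference between $\varphi(1)$ and the extension vanishes on the subspace. It is therefore a linear combination of $\varphi(0),\dots,\varphi^{(D)}(0)$, which proves the first claim.

For $M_k=k!$ we change variables, as in Barvinok's interpolation method [18]. The function $\varphi$ extends holomorphically, with modulus at most $2B$, to the $1/(2B)$-neighborhood $\Omega$ of $[-1,1]$. Let $h(z)=\operatorname{artanh}(\theta z)/\operatorname{artanh}\theta$. Its Taylor coefficients are nonnegative and sum to 1.

On the closed unit disk, $|h|\le1$ and $|\operatorname{Im}h|\le\pi/(4\operatorname{artanh}\theta)$. For $\theta<1$ close to 1, therefore, $h$ maps a closed disk of some radius $R>1$ into $\Omega$. The Taylor polynomial of $\varphi\circ h$ of degree $D$, evaluated at 1, is within $2BR^{-D}/(R-1)$ of $\varphi(1)$. It has the required form, with $\lambda_k$ the sum of the coefficients of $h^k$ up to degree $D$. ∎

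*Proof of Theorem 1(a).* Put $\eta=\epsilon\delta/8$ and apply Lemma 5. The term $g_0$ is constant across antennas. Each other $g_k$ is a symmetric homogeneous polynomial bounded by $B^{k+1}M_k/k!$.

*A randomized estimator.* Expand each $g_k$ by Lemma 4, and replace every $P_G$ by $Z_G$. By Lemma 2 and Minkowski's inequality, this gives an unbiased estimator $Z$ of $\sum_k\lambda_kg_k$ with
$$\big(\mathbb E\|Z\|_*^2\big)^{1/2}\le V:=(2D+2)^{C(D+1)}\sum_{k\le D}|\lambda_k|B^{k+1}M_k/k! .$$
The average $\bar Z$ of $\lceil V^2/\eta^2\rceil$ independent copies satisfies $\mathbb E\|g-\bar Z\|_*^2\le2\eta^2$ at every input in $\mathcal D$. Computing it takes $(2D+2)^{C(D+1)}\lceil V^2/\eta^2\rceil$ products and sums over antennas. The products have depth at most $D$, and the sums are taken in one round after them.

*Probes.* Use successive binary digits of the fractional part of $y_i/\tau$ as the signs at antenna $i$. By the Riemann–Lebesgue lemma applied conditionally on $\mathbf H$, these fractional parts converge in law as $\tau\to0$, jointly with $u$, to independent uniform variables independent of $u$. The squared error is bounded and almost everywhere continuous. For small $\tau$ its mean is thus at most $3\eta^2$, and Markov's inequality gives
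$$\mathbb P(\|g-\bar Z\|_*\ge\epsilon/2)<\delta/4.$$

*Sums.* We add numbers through the channel itself, in the spirit of over-the-air computation [19]. Let $i^*$ be the almost surely unique maximizer of $y_i$, and compute
$$\hat{\mathbf y}=\frac{\mathbf H^T(\mathbf y\circ e^{\lambda\mathbf y})}{\mathbf H^Te^{\lambda\mathbf y}},\qquad\tilde{\mathbf y}=\frac{\mathbf H\hat{\mathbf y}}{\mathbf H\mathbf 1},\qquad b_i=\mathbb 1\{y_i>\tilde y_i-\kappa\}.$$
By admissibility, every entry of $\tilde{\mathbf y}$ tends almost surely to $y_{i^*}$ as $\lambda\to\infty$.

Choose $\kappa$ small and then $\lambda$ large. With probability greater than $1-\delta/4$, all denominators are nonzero, $y_{i^*}$ exceeds the other entries by more than $2\kappa$, and $\|\tilde{\mathbf y}-y_{i^*}\mathbf 1\|_\infty<\kappa/2$. On this event $\mathbf b$ is the indicator of $i^*$, and $\mathbf h=\mathbf H^T\mathbf b$ is row $i^*$ of the channel. For any transmit vector $\mathbf c$,
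$$\mathbf H^T\big(\mathbf b\circ\mathbf H(\mathbf c/\mathbf h)\big)/\mathbf h=(\mathbf 1^T\mathbf c)\,\mathbf 1 .$$
A receive vector $\mathbf c$ has the same sum as the transmit vector $\mathbf H^T(\mathbf c/\mathbf H\mathbf 1)$. After a setup of constant size, each sum therefore costs at most three products.

*Processors.* Almost surely on this event, every antenna-wise function is evaluated inside an open set on which it is continuous. ReLU MLPs approximate it locally uniformly on that set. Good enough approximations change the output by less than $\epsilon/2$, except with further probability $\delta/4$.

Lemma 1 now gives a network with $L=D+\mathcal O(1)$ and with $d$ independent of the size. The analytic bounds follow from the last assertion of Lemma 5. ∎

## Appendix B. Proof of Theorem 1(b)

**Proof sketch.** We place smooth bumps with arbitrary signs at $e^{\Omega(N^2)}$ channels. Few products cannot identify the channel well enough to predict its sign. Smooth functions on Hilbert space are known to resist polynomial approximation [20]. The difficulty here is to make the bumps permutation-symmetric while keeping dimension-free derivatives. We obtain them as spectral cutoffs of an operator that has only boundedly many large eigenvalues.

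**Theorem 4 (Pisier [16, Theorem 1.3]).** *There are $r\in\mathbb N$ and $b>0$ such that, for every $n$, there exist $J\ge e^{bn^2}$ tuples $(\mathbf U_1^\alpha,\dots,\mathbf U_r^\alpha)$ of $n\times n$ unitary matrices with*
$$\Big\|\frac1r\sum_e\mathbf U_e^\alpha\mathbf X(\mathbf U_e^{\alpha'})^*\Big\|_F\le\frac12\|\mathbf X\|_F$$
*whenever $\alpha\ne\alpha'$ or $\operatorname{tr}\mathbf X=0$.*

Take $n=\lfloor K/(2r+2)\rfloor$. Constants in this appendix depend only on $M$ and $\beta$.

For a tuple $\mathbf V=(\mathbf V_1,\dots,\mathbf V_r)$ of complex $N\times N$ matrices, let $\mathcal T_\alpha(\mathbf V)$ be the Hermitian part of the operator
$$\mathbf X\mapsto\frac1r\sum_e\mathbf V_e\mathbf X(\mathbf U^\alpha_e)^*$$
on $\mathbb C^{N\times n}$. Let $\mathcal T=\bigoplus_\alpha\mathcal T_\alpha$.

**Lemma 6.** *If all $\|\mathbf V_e\|\le1$, then $\mathcal T(\mathbf V)$ has at most $4N/n$ eigenvalues in $[7/8,\infty)$.*

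*Proof.* Take orthonormal eigenvectors $\mathbf X_1,\dots,\mathbf X_m$ with such eigenvalues, where $\mathbf X_l$ lies in summand $\alpha_l$. Put
$$\mathbf W=[\mathbf X_1\cdots\mathbf X_m],\qquad|\mathbf W|=(\mathbf W^*\mathbf W)^{1/2},\qquad\tilde{\mathbf U}_e=\operatorname{diag}(\mathbf U_e^{\alpha_l})_{l\le m}.$$
Then $\|\mathbf W\|_F^2=m$, and the average over $e$ of $\operatorname{Re}\langle\mathbf W\tilde{\mathbf U}_e,\mathbf V_e\mathbf W\rangle$ is at least $7m/8$. Consequently, the matrices
$$\begin{bmatrix}\mathbf V_e\mathbf W\\(\mathbf I-\mathbf V_e^*\mathbf V_e)^{1/2}\mathbf W\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\mathbf W\tilde{\mathbf U}_e\\\mathbf 0\end{bmatrix}$$
have average squared Frobenius distance at most $m/4$. Their absolute values are $|\mathbf W|$ and $\tilde{\mathbf U}_e^*|\mathbf W|\tilde{\mathbf U}_e$. The Araki–Yamagami inequality [21], $\||\mathbf A|-|\mathbf A'|\|_F^2\le2\|\mathbf A-\mathbf A'\|_F^2$, gives
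$$\frac1r\sum_e\big\||\mathbf W|-\tilde{\mathbf U}_e^*|\mathbf W|\tilde{\mathbf U}_e\big\|_F^2\le\frac m2. \tag{5}$$

Consider the unital $*$-algebra of block matrices whose $(l,l')$ block is a multiple of $\mathbf I_n$ when $\alpha_l=\alpha_{l'}$, and is zero otherwise. Let $\mathbf Y$ be the orthogonal projection of $|\mathbf W|$ onto this algebra. It commutes with every $\tilde{\mathbf U}_e$. By Theorem 4 applied to each block of $|\mathbf W|-\mathbf Y$, the left side of (5) is at least $\||\mathbf W|-\mathbf Y\|_F^2$. Hence $\|\mathbf Y\|_F^2\ge m/2$.

The projection is a unital positive map, and by orthonormality it sends $\mathbf W^*\mathbf W$ to $\mathbf I/n$. Kadison's inequality $\Phi(\mathbf A)^2\preceq\Phi(\mathbf A^2)$, valid for such maps $\Phi$ and Hermitian $\mathbf A$, gives $\mathbf Y^2\preceq\mathbf I/n$. Since $\mathbf W$ has rank at most $N$,
$$m/2\le\|\mathbf Y\|_F^2=\operatorname{tr}(\mathbf Y|\mathbf W|)\le n^{-1/2}\operatorname{tr}|\mathbf W|\le\sqrt{Nm/n}.$$
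Thus $m\le4N/n$. ∎

**Encoding the tuples.** Split $(2r+2)n$ of the receive antennas into groups $0,\dots,2r+1$ of size $n$. Let $\mathbf y^\circ$ equal $t/(4r+4)$ on group $t$, and 0 on the unused antennas. Let $\theta_0,\dots,\theta_{2r+1}$ be the Lagrange interpolation polynomials for these $2r+2$ values.

For any input, put $\mathbf D_t=\operatorname{diag}\theta_t(\mathbf y)$ and $\mathbf A=\mathbf H\mathbf H^T$. With $\gamma=1/(8(4r+1))$, define
$$\mathbf E_e=\gamma^{-3}\mathbf D_0\mathbf A(\mathbf D_e+\mathrm i\mathbf D_{r+e})\mathbf A\mathbf D_{2r+1}\mathbf A\mathbf D_0,\qquad\mathbf V_e(u)=2\mathbf E_e(\mathbf I+\mathbf E_e^*\mathbf E_e)^{-1}.$$
Each $\mathbf V_e(u)$ is a contraction, for every real input $u$.

Let $\mathbf A_\alpha$ be the symmetric matrix with the following blocks and their transposes, and with zeros elsewhere:

- $\mathbf I/8$ on the $2r+2$ diagonal blocks;
- $\gamma\operatorname{Re}\mathbf U_e^\alpha$ at $(0,e)$ and $\gamma\operatorname{Im}\mathbf U_e^\alpha$ at $(0,r+e)$, for $1\le e\le r$;
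- $\gamma\mathbf I$ at $(t,2r+1)$, for $0\le t\le2r$.

Its off-diagonal part has norm at most $1/8$, so $\mathbf 0\preceq\mathbf A_\alpha\preceq\mathbf I/4$. Its rank is at most $K$. We can therefore write $\mathbf A_\alpha=\mathbf H_\alpha\mathbf H_\alpha^T$ with $\mathbf H_\alpha\in\mathbb R^{N\times K}$ and $\|\mathbf H_\alpha\|\le1/2$.

At $u_\alpha=(\mathbf H_\alpha,\mathbf y^\circ)$ we have $\mathbf V_e=\mathbf U_e^\alpha\oplus\mathbf 0$. By Theorem 4, $\mathcal T$ then has a simple eigenvalue 1 in summand $\alpha$, and all its other eigenvalues lie in $[-1/2,1/2]$.

**The cutoff.** The numbers $a_j=M_{j-1}/M_j$ are summable by hypothesis. Convolve the indicator of $[15/16,17/16]$ with the uniform laws on $[-c_0a_j,c_0a_j]$ for $j\ge1$, using the first law three times. Choose $c_0$ so that the half-widths sum to at most $1/32$.

The resulting function $\chi$ is supported in $[7/8,9/8]$ and equals 1 on $[31/32,33/32]$. For every $k$, its Fourier transform is at most $C(1+\omega^2)^{-1}\prod_{j\le k}(c_0a_j|\omega|)^{-1}$ in modulus. Therefore
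$$\int|\omega|^k|\hat\chi(\omega)|\,d\omega\le C^{k+1}M_k. \tag{6}$$

For signs $s_\alpha\in\{\pm1\}$, define the target
$$g(u)=\Big(\sum_\alpha s_\alpha\operatorname{tr}\chi\big(\mathcal T_\alpha(\mathbf V(u))\big)\Big)\mathbf 1_K .$$

**Lemma 7.** *There are constants $B$ and $\sigma>0$ such that, for every choice of signs, $g\in\mathcal C(M,B)$ and $g=s_\alpha\mathbf 1$ on $u_\alpha+3\sigma\mathcal D\subseteq\mathcal D$.*

*Proof.* Receive permutations conjugate each $\mathcal T_\alpha$ by a unitary operator, and transmit permutations leave it unchanged. So $g$ is symmetric.

Fix $u,v\in\mathcal D$, and write $\mathcal T(t)=\mathcal T(\mathbf V(u+tv))$. For real $t$, the matrices $\mathbf E_e$ and $\mathbf E_e^*$ are polynomials in $t$ of bounded degree, with coefficients of bounded norm. By a Neumann series, $\mathcal T(t)$ extends holomorphically to a disk $|t|\le\rho$ of constant radius, on which $\|\mathcal T(t)-\mathcal T(0)\|\le C|t|$.

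Since $\mathcal T(0)$ is Hermitian, $\|e^{\mathrm i\omega\mathcal T(t)}\|\le e^{C|\omega||t|}$. For $k\ge1$, Cauchy's estimate on the circle of radius $\min(\rho,k/|\omega|)$ gives
$$\big\|\partial_t^ke^{\mathrm i\omega\mathcal T(t)}|_{t=0}\big\|\le C^k(k!+|\omega|^k).$$
Fourier inversion and (6) yield $\|\partial_t^k\chi(\mathcal T(t))|_{t=0}\|\le C^{k+1}M_k$ for all $k\ge0$.

By Lemma 6, $\chi(\mathcal T(t))$ has rank at most $4N/n$ for every real $t$. Its $k$-th derivative is a limit of linear combinations of $k+1$ such operators, so it has rank at most $4(k+1)N/n$. Its trace norm is at most this rank times its operator norm. Since $N/n$ is bounded, $g\in\mathcal C(M,B)$.

The bound on $\mathcal T(t)-\mathcal T(0)$ also shows that $\mathcal T$ is $C$-Lipschitz on $\mathcal D$. For small $\sigma$, the eigenvalues of each summand move by at most $1/32$ on $u_\alpha+3\sigma\mathcal D$. This gives the second claim. ∎

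*Proof of Theorem 1(b).* Draw $\alpha$ uniformly, let $\mathbf H=\mathbf H_\alpha+\sigma\mathbf G/\sqrt N$ with $\mathbf G$ standard Gaussian, and draw $\mathbf y$ independently and uniformly from $\mathbf y^\circ+[-\sigma,\sigma]^N$.

The event $\|\mathbf G\|\le3\sqrt N$ has probability $1-o(1)$. On it, the input lies in $\mathcal D$ and $g=s_\alpha\mathbf 1$. Conditioning on this event defines the required density and changes all probabilities by $o(1)$, so we work with the unconditioned law.

Suppose an algorithm makes at most $T=2cN$ products. Let $\mathbf P$ and $\mathbf Q$ project onto the spans of its receive and transmit queries. The answers determine $\Pi\mathbf H$, where
$$\Pi\mathbf X=\mathbf P\mathbf X+(\mathbf I-\mathbf P)\mathbf X\mathbf Q.$$
As usual in Gaussian query bounds (compare [22]), the answers can be revealed as successive orthonormal linear measurements of $\mathbf H$, each chosen from the earlier ones. Multiplying their conditional densities gives the posterior of $\alpha$:
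$$p_\alpha\propto\exp\Big(-\frac N{2\sigma^2}\|\Pi(\mathbf H-\mathbf H_\alpha)\|_F^2\Big). \tag{7}$$
We have $\|\Pi\mathbf X\|_F^2\le T\|\mathbf X\|^2$. Whenever $\|\mathbf H\|\le1$, it follows that
$$\max_\alpha p_\alpha\le e^{2NT/\sigma^2}/J\le J^{-1/2},$$
provided that $c$ is small enough.

We now choose signs that defeat all algorithms at once. Consider all triples $(\mathbf H,\mathbf P,\mathbf Q)$ with $\|\mathbf H\|\le1$ and $\operatorname{rank}\mathbf P+\operatorname{rank}\mathbf Q\le T$. They have at most $3N^2$ bounded coordinates, and the exponents in (7) are $N^{\mathcal O(1)}$-Lipschitz in these coordinates. Some $e^{\mathcal O(N^2\log N)}$ of the triples therefore approximate every vector $(p_\alpha)$ to within $1/N$ in $\ell_1$.

For one triple and independent uniform signs, Hoeffding's inequality gives
$$\mathbb P_s\Big(\Big|\sum_\alpha s_\alpha p_\alpha\Big|>\frac1N\Big)\le2\exp\Big(-\frac{\sqrt J}{2N^2}\Big).$$
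Since $J\ge e^{bn^2}$, a union bound gives signs for which $|\sum_\alpha s_\alpha p_\alpha|\le2/N$ for all triples.

With these signs, no algorithm guesses $s_\alpha$ with probability above $1/2+o(1)$. But $\|f-s_\alpha\mathbf 1\|_*<(1+\beta)^{-1/2}$ implies $\|f-s_\alpha\mathbf 1\|_2<\sqrt K$, and then $\operatorname{sign}(\mathbf 1^Tf)=s_\alpha$. ∎

## Appendix C. Proof of Theorem 2

**Proof sketch.** We show that the vectors approximable by fixed programs are closed under the three operations of Definition 3. Fixed MLPs can multiply accurately only if large entries carry little energy. Sign symmetry and Lemma 2 supply that property. We allow independent probes at first and remove them at the end.

A *field* $F$ assigns to every size, and every channel with $\|\mathbf H\|\le1$, a random vector on a specified side. This vector is a function of $\mathbf y$ and of a sequence of independent probes. Put
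$$\|F\|_{\mathrm u}^2=\sup_{N,K,\mathbf H}\mathbb E\|F\|_*^2 .$$

Let $\mathcal N$ be the closure, in this norm, of the outputs of fixed programs that start from $\mathbf y$ and finitely many probes and use ReLU MLPs. Each such output has finite norm. It is also Euclidean-Lipschitz in $\mathbf y$ and the probes, uniformly over sizes and channels. The set $\mathcal N$ is closed under linear combinations and under multiplication by $\mathbf H$ and $\mathbf H^T$.

Call $F$ *tame* if $\|F-\operatorname{clip}_RF\|_{\mathrm u}\to0$ as $R\to\infty$. This is uniform square integrability. It follows from a uniform bound on $\mathbb E\|F\|_4^4/\nu$. It is preserved by sums, by limits in $\|\cdot\|_{\mathrm u}$, and by antenna-wise functions of at most linear growth.

**Lemma 8.**

*(i) If $F_1,\dots,F_p\in\mathcal N$, the function $\psi$ is continuous, and $\psi(F_1,\dots,F_p)$ is tame, then this field lies in $\mathcal N$.*

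*(ii) If $F\in\mathcal N$ is an odd function of $\mathbf y$ alone, then $F$ is tame.*

*Proof.* (i) By tameness we may assume that $\psi$ is bounded. Approximate it uniformly on a large cube by a ReLU MLP with the same bound. By Chebyshev's inequality, the expected fraction of antennas whose arguments leave the cube is uniformly small. The MLP is Lipschitz, so the $F_l$ can then be replaced by program outputs.

(ii) By symmetry of their laws, all symbols, noise entries and probe entries are odd functions of independent standard Gaussian variables. Approximate these three scalar functions in $L^2$ by Lipschitz functions. Then $F$ is a limit of fields $F'$, each Lipschitz in the Gaussian vector with a constant independent of the size and channel.

Since $F$ is odd in the Gaussian vector, replacing $F'$ by its odd part does not increase the error. Every coordinate of $F'$ then has mean zero, and Gaussian concentration bounds its fourth moment. So each $F'$ is tame, and so is $F$. ∎

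**Lemma 9.** *Suppose the features supplied to an analytic layer lie in $\mathcal N$, have entries in $[-1,1]$, and are even or odd functions of $\mathbf y$ according to their declared parity. Then the output is tame and lies in $\mathcal N$.*

*Proof.* Lemma 5 is uniform in the size, so it suffices to treat one Taylor term $g_k$. The term $g_0$ is constant, so let $k\ge1$. The term $g_k$ inherits Conditions 2 and 3 of Definition 2.

*The diagrams that occur.* Consider a monomial of $g_k(\cdot)_j$, and set all variables outside it to zero. By Condition 2, its coefficient vanishes unless its diagram is connected. In the connected case, the coefficient can be computed in the system formed by the antennas of that diagram alone. Möbius inversion thus gives $g_k=\sum_Gc_GP_G$ over connected diagrams, with coefficients independent of the size.

Apply Lemma 4 with $N=K\to\infty$, using the uniqueness in Lemma 3. It follows that $c_G\ne0$ only if $w(G)=1$. The bridge tree of such a diagram is a single block or a path starting at the root block.

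By Condition 3, at each non-root vertex the number of edges plus the number of odd feature factors is even. This holds for monomials and is preserved when vertices are merged. We prove the lemma for each $P_G$ with these two properties, by induction on the number of bridges.

*No bridge.* In this case we allow any uniformly bounded vertex factors in $\mathcal N$ that depend only on $\mathbf y$. Apply Lemma 2 conditionally on $\mathbf y$. Each $\mathbf z_v$ is tame, so (3) and Lemma 8(i) give $Z_G\in\mathcal N$. Averages over $S$ independent sets of probes converge to $P_G$ in $\|\cdot\|_{\mathrm u}$ at rate $\mathcal O(S^{-1/2})$. Hence $P_G$ is tame and lies in $\mathcal N$.

*At least one bridge.* Let $G'$ be the part beyond the bridge that leaves the root block, rooted at the end of that bridge. By induction, $\mathbf v=\mathbf H^{(T)}P_{G'}$ lies in $\mathcal N$.

Sum the parity conditions over the vertices of $G'$. Internal edges are counted twice and the bridge once, so $G'$ has an odd number of odd feature factors. Thus $\mathbf v$ is odd in $\mathbf y$, and it is tame by Lemma 8(ii).

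We have $P_G=\mathbf T\mathbf v$, where the linear map $\mathbf T$ inserts its argument as a vertex factor in the root block. We claim that $\|\mathbf T\|\le1$. To express $\mathbf z^T\mathbf T\mathbf v$ as a graph sum, attach to the block two pendant edges carrying $\mathbf z\mathbf 1^T/\nu$ and $\mathbf v\mathbf 1^T/\nu$. The resulting bridge tree has two leaves, so Theorem 3 gives $|\mathbf z^T\mathbf T\mathbf v|\le\|\mathbf z\|_2\|\mathbf v\|_2$.

It follows that $\mathbf T\operatorname{clip}_R\mathbf v\to P_G$ in $\|\cdot\|_{\mathrm u}$. Each $\mathbf T\operatorname{clip}_R\mathbf v$ is covered by the case with no bridge. ∎

*Proof of Theorem 2.* Flipping all antennas leaves $\mathbf H$ unchanged. Every vector of a layered detector is therefore an even or odd function of $\mathbf y$, according to its declared parity.

By induction, every such vector is tame and lies in $\mathcal N$. The three operations are handled by Lemma 8(ii), Lemma 8(i) and Lemma 9, respectively. For any $\eta>0$, some fixed program $f(\mathbf y,\boldsymbol\xi)$ thus satisfies $\|g-f\|_{\mathrm u}\le\eta$.

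It remains to remove the probes. Let $\bar f(\mathbf y)=\mathbb E_{\boldsymbol\xi}f(\mathbf y,\boldsymbol\xi)$. By orthogonality, both $\|g-\bar f\|_{\mathrm u}$ and $\|\bar f-f\|_{\mathrm u}$ are at most $\eta$. Let $\boldsymbol\xi_\tau(\mathbf y)$ be the probes read from binary digits, as in Appendix A.

Given $\mathbf x$, the density of $y_i$ is a translate of the noise density. As $\tau\to0$, it differs in $L^1$ by $o(1)$ from its average over cells of length $\tau$, uniformly over translates. We can therefore construct uniform signs that are independent of the cell of $y_i$ and agree with the extracted signs with probability $1-o(1)$. Do this independently for each $i$, and resample $y_i$ within its cell.

This couples $(\mathbf y,\boldsymbol\xi_\tau(\mathbf y))$ to a copy of $(\mathbf y,\boldsymbol\xi)$ with independent probes. The mean squared distance per antenna is $o(1)$, uniformly over sizes and channels. Since $\bar f-f$ is uniformly Lipschitz, for small $\tau$ we obtain
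$$\|g-f(\mathbf y,\boldsymbol\xi_\tau(\mathbf y))\|_{\mathrm u}\le3\eta .$$

Finally, on $[-R,R]$ each digit function agrees with a ReLU function bounded by 1, outside a set of arbitrarily small Lebesgue measure. Such a set has uniformly small probability under translates of the noise density. Also, $\mathbb P(|y_i|>R)$ is uniformly small because $\mathbb Ey_i^2$ is bounded. Substituting these ReLU functions adds at most $\eta$ to the error. Take $\eta=\sqrt\epsilon/4$ and apply Lemma 1. ∎

## Appendix D. Proof of Corollary 1

Clipping an estimate to $[-1,1]$ cannot increase its error. By Theorem 2, some clipped network has risk at most that of $g$ plus $\epsilon/2$ on every channel. Fix any architecture and compact box of weights containing this network.

The loss $\|\mathbf x-f_\theta\|_*^2$ lies in $[0,4]$. Induction through (1) shows that it is Lipschitz in the weights $\theta$ with constant $C(1+\|\mathbf y\|_*)$, where $C$ does not depend on the size or the channel. The mean of this constant is uniformly bounded. By Markov's inequality, its sample mean is $\mathcal O(1/\delta)$ with probability at least $1-\delta/2$.

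Cover the box by a finite net whose mesh is a small multiple of $\epsilon\delta$, and apply Hoeffding's inequality at each point of the net. For a sample size independent of $N$, $K$ and the channel law, the empirical and true risks differ by at most $\epsilon/4$ throughout the box, with probability at least $1-\delta$. The claim follows. ∎

## References

[1] H. Ye and L. Liang, "On purely data-driven massive MIMO detectors," arXiv:2401.07515.

[2] J. Céspedes, P. M. Olmos, M. Sánchez-Fernández and F. Pérez-Cruz, "Expectation propagation detection for high-order high-dimensional MIMO systems," *IEEE Trans. Commun.*, 2014.

[3] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[4] L. Liu, S. Huang and B. M. Kurkoski, "Memory AMP," *IEEE Trans. Inf. Theory*, 2022.

[5] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[6] R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz, "The surprising power of graph neural networks with random node initialization," *IJCAI*, 2021.

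[7] L. Gonon, T. Meyer-Brandis and N. Weber, "Universality and approximation rates of graph neural networks with random features," arXiv:2607.26699.

[8] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym, "Quantitative approximation rates for group equivariant learning," arXiv:2602.20370.

[9] S. Yao, E. Levin and M. Díaz, "Any-dimensional invariant universality," arXiv:2605.23156.

[10] R. R. Nerem, M. Black, A. Vasileiou, C. Morris and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809.

[11] L. Lovász, *Large Networks and Graph Limits*. AMS, 2012.

[12] O. Puny, D. Lim, B. Kiani, H. Maron and Y. Lipman, "Equivariant polynomials for graph neural networks," *ICML*, 2023.

[13] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Commun. Statist. Simul. Comput.*, 1989.

[14] M. Heddes, I. Nunes, T. Givargis and A. Nicolau, "Approximating tensor network contraction with sketches," arXiv:2603.07387.

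[15] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012; arXiv:0909.4277.

[16] G. Pisier, "Quantum expanders and geometry of operator spaces," *J. Eur. Math. Soc.*, 2014; arXiv:1209.2059.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[18] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[19] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[20] A. S. Nemirovskii and S. M. Semenov, "On polynomial approximation of functions on Hilbert space," *Math. USSR-Sb.*, 1973.

[21] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, 1981.

[22] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.
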